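# On the convergence of Newton-like inertial dynamics with Tikhonov regularization for monotone inclusions: a proof by one energy inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Boţ-Csetnek-László (J. Math. Anal. Appl., 2024) for a Newton-like inertial system driven by the Yosida approximation of a maximally monotone operator $A$ that has a zero. The damping is $\alpha/t^q$, the Yosida parameter is $\lambda_0t^{2q}$, and the Tikhonov parameter $\epsilon(t)\ge0$ is continuous and $o(t^{-2q})$. We assume either $0<q<1$, $\alpha>0$, $\lambda_0\alpha^2>1$, or $q=1$, $\alpha>1$, $\lambda_0(\alpha-1)^2>1$. Every trajectory then converges weakly to a zero of $A$ if $t^q\epsilon(t)$ is integrable, and strongly to the zero of minimum norm if it is not. In both cases the velocity is $o(t^{-q})$ and the Yosida term is $o(t^{-2q})$. The proof rests on one inequality for an energy with no adjustable parameters. It also gives strong convergence in the critical case $\epsilon(t)=a/t^{q+1}$, $a>0$, $q<1$.

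**Key Words.** monotone inclusion, inertial dynamics, Yosida approximation, Tikhonov regularization, minimum norm solution, Lyapunov analysis

**AMS subject classification.** 34G20, 37N40, 47H05, 65K10, 90C25.

## 1 Introduction

### 1.1 The evolution equation and a model result

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator with $S:=A^{-1}(0)\neq\emptyset$. For $\mu>0$ we write $J_{\mu A}=(\mathrm{Id}+\mu A)^{-1}$ and $A_\mu=\mu^{-1}(\mathrm{Id}-J_{\mu A})$. We use only the following textbook facts about these objects (see [8]).

- The resolvent $J_{\mu A}$ is everywhere defined, nonexpansive, and fixes the points of $S$. Moreover, $A_\mu(\xi)\in A(J_{\mu A}(\xi))$ for all $\xi\in\mathcal H$.
- The graph of $A$ is sequentially weak$\times$strong closed.
- The set $S$ is closed and convex. Its element $x^*$ of minimum norm satisfies $\langle x^*,x^*-z\rangle\le0$ for all $z\in S$.

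To find a zero of $A$, Boţ, Csetnek and László [9] proposed the equation

$$\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta\frac{d}{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))+\epsilon(t)x(t)=0,\qquad t\ge t_0>0. \tag{1}$$

A *trajectory* is a $C^1$ function $x:[t_0,+\infty)\to\mathcal H$ with locally absolutely continuous derivative that satisfies (1) almost everywhere. This includes all $C^2$ solutions. The Yosida term is locally Lipschitz in $t$ by Lemma A.1. Pointwise estimates for its derivative and for $\ddot x$ refer to the times at which these derivatives exist.

**General assumption:**

- $\beta\ge0$, $0<q\le1$ and $\lambda(t)=\lambda_0t^{2q}$;
- $\gamma>0$ and $\lambda_0\gamma^2>1$, where $\gamma:=\alpha$ if $q<1$ and $\gamma:=\alpha-1$ if $q=1$;
- $\epsilon:[t_0,+\infty)\to[0,+\infty)$ is continuous and $t^{2q}\epsilon(t)\to0$ as $t\to+\infty$.

By the *fast rates* we mean that, as $t\to+\infty$,

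$$\|\dot x(t)\|=o(t^{-q}),\qquad \|A_{\lambda(t)}(x(t))\|+\|\ddot x(t)\|=o(t^{-2q}),\qquad \Big\|\frac d{dt}A_{\lambda(t)}(x(t))\Big\|=o(t^{-3q}). \tag{2}$$

By the *integral estimates* we mean

$$\int_{t_0}^{+\infty}\Big(t^q\|\dot x(t)\|^2+t^{3q}\|A_{\lambda(t)}(x(t))\|^2+t^{3q}\|\ddot x(t)\|^2\Big)dt<+\infty. \tag{3}$$

When $\epsilon$ is a power of $t$, Theorems 3 and 5 below give the following statement.

**Theorem 1.** *Let $0<q<1$, $\alpha>0$, $\beta\ge0$, $\lambda(t)=\lambda_0t^{2q}$ with $\lambda_0>1/\alpha^2$, and $\epsilon(t)=a/t^p$ with $a>0$ and $p>2q$. Then every trajectory $x$ of (1) is bounded and satisfies (2). Moreover:*

*(i) if $p>q+1$, then $x(t)$ converges weakly to a point of $S$;*

*(ii) if $p\le q+1$, then $x(t)$ converges strongly to $x^*$;*

*(iii) if $p>\frac{3q+1}2$, then (3) holds.*

This contains the main theorem [9, Theorem 1], since all three of its cases have $p>\frac{3q+1}2>2q$. That theorem gives weak convergence for $q+1<p\le2$ and strong convergence for $\frac{3q+1}2<p<q+1$, each under further restrictions on the parameters. For $p=q+1$ it gives boundedness and $\mathcal O$-rates. We also recover in full the results for general $\epsilon$ on which it is based, [9, Theorems 2 and 7]; see Remarks 4 and 6.

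Two side statements of [9], which belong to none of these theorems, are not treated here. They are the logarithmic bounds for $q=1$, $p=2$ in its Corollary 4, and the rate of approach to the regularization path in its Corollary 9.

### 1.2 Related works

For the heavy ball equation

$$\ddot x(t)+\alpha\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0,$$

Attouch-Czarnecki [4] showed that a nonintegrable, vanishing $\epsilon$ selects the minimizer of least norm. Attouch-Maingé [6] treated a fixed cocoercive operator, under the condition on damping and cocoercivity that appears here as $\lambda_0\gamma^2>1$. Their selection argument uses an energy anchored at the limit point and examines it along specially chosen times.

Vanishing damping was combined with a growing Yosida parameter by Attouch-Peypouquet [7], in the equation

$$\ddot x(t)+\frac\alpha t\dot x(t)+A_{\lambda(t)}(x(t))=0.$$

Attouch-Cabot [3] allowed general damping, and Attouch-László [5] added the Newton-like term. Recently, Marcavillaca-Roldán [13] studied (1) with $\beta=0$ and $\epsilon=0$. As we do, they express the dissipation as a positive definite quadratic form in the rescaled velocity and residual.

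For the Tikhonov term, [9] follows Attouch-Balhag-Chbani-Riahi [1] and László [11] in comparing the trajectory with a path of regularized solutions. So do Tan-Hu-Fang [14], for a related system with a comonotone operator. For smooth convex minimization, Li-He-Xiao [12] recently dispensed with this path and obtained strong convergence also for $p=q+1$. They combine the projection property of $x^*$ with an energy that contains the objective values, which have no counterpart for a general $A$.

The only earlier proof of the theorems of [9] that we know is the original one. It uses two energies, one of them anchored at the zero of $A_{\lambda(t)}+\epsilon(t)\mathrm{Id}$, whose convergence and speed are studied first. Eight auxiliary constants and functions are then tuned to obtain strong convergence, and the tuning is redone for $p=q+1$. Weak convergence requires a further, second order differential inequality.

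Our proof replaces these steps by two observations.

1. With the velocity scaled by the function $\Gamma$ of Attouch-Cabot [2], a sum of two squares satisfies an exact identity in which the Tikhonov term produces a multiple of the energy itself. The only sign to check is that of a quadratic form in two variables.
2. Since $\lambda(t)\to+\infty$, boundedness alone places the weak cluster points of $J_{\lambda(t)A}(x(t))$ in $S$. Strong convergence then follows from the projection property of $x^*$. This idea comes from the Halpern-type proximal point method of Kamimura-Takahashi [10] and Xu [15].

A regularization path enters only in the integral estimates of Theorem 5(ii), which are not needed for [9, Theorem 1].

## 2 The energy inequality, fast rates and weak convergence

We fix a trajectory $x$ and usually omit the argument $t$. In particular, $\lambda$ stands for $\lambda(t)$. Lemma A.2 provides a positive $C^1$ function $\Gamma$ such that

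$$\dot\Gamma=\frac{\alpha}{t^q}\Gamma-1,\qquad \dot\Gamma\ge0,\qquad \frac{\Gamma(t)}{t^q}\to\frac1\gamma\quad\text{as }t\to+\infty. \tag{4}$$

Define the vectors

$$y:=J_{\lambda A}(x),\qquad w:=A_\lambda(x)\in Ay,\qquad r:=x-y=\lambda w,\qquad v:=\Gamma(\dot x+\beta w),$$

and the scalars

$$\delta:=\Gamma^2\epsilon,\qquad \rho:=\frac{\beta\Gamma}{\lambda},\qquad k:=\frac{\Gamma(\Gamma-\beta\dot\Gamma)}{\lambda}.$$

By (4), $\dot\Gamma$ is bounded and $\Gamma\to+\infty$. The general assumption therefore gives

$$\delta\to0,\qquad\rho\to0,\qquad k\to\kappa:=\frac1{\lambda_0\gamma^2}\in(0,1). \tag{5}$$

The energy with anchor $z\in\mathcal H$ and the dissipated quantity are

$$\mathcal E_z:=\frac12\|x+v-z\|^2+\frac12\|v\|^2,\qquad R:=\|r\|^2+\|v\|^2.$$

**Proposition 2.** *Under the general assumption there are $c,C>0$ and $t_1\ge t_0$ such that, for all $t\ge t_1$ and all $z\in\mathcal H$, we have $k>0$, $\delta\le1$ and*

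$$\Gamma\dot{\mathcal E}_z+2\delta\mathcal E_z+cR\le\langle z-y,\,kr+\delta z\rangle+C\delta^2\|z\|^2. \tag{6}$$

*Furthermore, $x,y,v$ are bounded, every weak sequential cluster point of $y(t)$ as $t\to+\infty$ lies in $S$, and*

$$t^q\|\dot x\|+t^{2q}\|w\|+t^{3q}\|\dot w\|=\mathcal O(\sqrt R),\qquad t^{2q}\|\ddot x\|=\mathcal O(\sqrt R+\delta). \tag{7}$$

*Proof.* **Energy functional.** By (1), the function $\dot x+\beta w$ is of class $C^1$, with derivative $-\alpha t^{-q}\dot x-w-\epsilon x$. Since $\alpha t^{-q}\Gamma=1+\dot\Gamma$, we have

$$\dot v=\dot\Gamma(\dot x+\beta w)-(1+\dot\Gamma)\dot x-\Gamma w-\Gamma\epsilon x=-\dot x-(\Gamma-\beta\dot\Gamma)w-\Gamma\epsilon x.$$

Together with the definition of $v$, this reads

$$\Gamma\dot x=v-\rho r,\qquad\Gamma(\dot x+\dot v)=-kr-\delta x. \tag{8}$$

Hence

$$\begin{aligned}\Gamma\dot{\mathcal E}_z&=\langle x+2v-z,\Gamma(\dot x+\dot v)\rangle-\langle v,\Gamma\dot x\rangle\\&=-\langle x+2v-z,kr+\delta z\rangle-\delta\langle x+2v-z,x-z\rangle-\|v\|^2+\rho\langle r,v\rangle.\end{aligned}$$

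In the first scalar product of the last line, write $x+2v-z=(y-z)+(r+2v)$. The second one equals $\|x+v-z\|^2-\|v\|^2=2\mathcal E_z-2\|v\|^2$. We obtain the identity

$$\Gamma\dot{\mathcal E}_z+2\delta\mathcal E_z+Q=\langle z-y,kr+\delta z\rangle-\delta\langle r+2v,z\rangle,$$

where

$$Q:=k\|r\|^2+(2k-\rho)\langle r,v\rangle+(1-2\delta)\|v\|^2.$$

By (5), the coefficients of $Q$ tend to those of the positive definite form $\kappa\|r+v\|^2+(1-\kappa)\|v\|^2$. So there are $c>0$ and $t_1$ such that $Q\ge2cR$, $k>0$ and $\delta\le1$ on $[t_1,+\infty)$. Since

$$\delta|\langle r+2v,z\rangle|\le\delta\|z\|\sqrt{5R}\le cR+\frac5{4c}\delta^2\|z\|^2,$$

inequality (6) holds with $C=5/(4c)$.

**Boundedness and cluster points.** Let $z\in S$. Monotonicity gives $\langle y-z,r\rangle=\lambda\langle y-z,w\rangle\ge0$. Thus, for $t\ge t_1$,

$$\Gamma\dot{\mathcal E}_z+2\delta\mathcal E_z+cR\le\delta h_z,\qquad h_z:=\langle z,z-y\rangle+C\delta\|z\|^2. \tag{9}$$

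As the resolvent is nonexpansive and fixes $z$,

$$\|y-z\|\le\|x-z\|\le\|x+v-z\|+\|v\|\le2\sqrt{\mathcal E_z}. \tag{10}$$

It follows that $h_z\le\mathcal E_z+L$, where $L:=(1+C)\|z\|^2$. By (9), $\dot{\mathcal E}_z\le0$ whenever $\mathcal E_z\ge L$. Hence $\mathcal E_z\le\max\{\mathcal E_z(t_1),L\}$ on $[t_1,+\infty)$, and $x,y,v,r$ are bounded.

In particular $w=r/\lambda\to0$. Since $w\in Ay$ and the graph of $A$ is sequentially weak$\times$strong closed, the weak cluster points of $y$ lie in $S$.

**Pointwise bounds.** The bounds for $\dot x$ and $w$ in (7) follow from (8) and $r=\lambda w$. Lemma A.1 gives

$$\lambda_0t^{3q}\|\dot w\|\le t^q\|\dot x\|+2qt^{q-1}\|r\|=\mathcal O(\sqrt R).$$

The bound for $\ddot x$ now follows from (1) and the boundedness of $x$. ∎

By (4) and (7), the rates and the integral estimates reduce to statements about $R$:

$$R\to0\ \Longrightarrow\ (2),\qquad\qquad\int_{t_1}^{+\infty}\frac{R+\delta^2}{\Gamma}\,dt<+\infty\ \Longrightarrow\ (3). \tag{11}$$

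We first treat Tikhonov parameters that decay quickly.

**Theorem 3.** *Suppose that the general assumption holds and that $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt<+\infty$. Then every trajectory of (1) is bounded, satisfies (2) and (3), and converges weakly to a point of $S$.*

*Proof.* **Integral estimates.** Let $z\in S$. Since $h_z$ is bounded, (9) gives $\dot{\mathcal E}_z+cR/\Gamma\le M\delta/\Gamma$ for some $M>0$. The function $\delta/\Gamma=\Gamma\epsilon$ is integrable and $\mathcal E_z\ge0$, so $R/\Gamma$ is integrable. As $\delta^2\le\delta$ on $[t_1,+\infty)$, (11) yields (3). Moreover, $\mathcal E_z(t)+M\int_t^{+\infty}\Gamma\epsilon$ is nonincreasing and nonnegative there, so $\mathcal E_z$ has a limit.

**Convergence rates.** By (7) and (8), both $\Gamma\dot v$ and $\Gamma\dot r=\Gamma(\dot\lambda w+\lambda\dot w)$ are bounded. Hence so is $\Gamma\dot R$. The locally Lipschitz function $R^2$ thus has the integrable derivative $2(\Gamma\dot R)R/\Gamma$, and $R$ has a limit. (This squaring device is also used in [9].) The limit is zero, because $R/\Gamma$ is integrable and $1/\Gamma$ is not. Now (11) yields (2).

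**Weak convergence.** Since $v\to0$ and $\mathcal E_z$ converges, $\|x-z\|$ converges for each $z\in S$. Since $x-y=r\to0$, all weak cluster points of $x$ lie in $S$.

We finish with Opial's argument. If $z_1,z_2$ are two such points, then $\|x-z_1\|^2-\|x-z_2\|^2$ converges, and hence so does $\langle x,z_1-z_2\rangle$. Therefore $\langle z_1,z_1-z_2\rangle=\langle z_2,z_1-z_2\rangle$, that is, $z_1=z_2$. The bounded function $x$ has a single weak cluster point, and so converges weakly. ∎

**Remark 4.** Theorem 3 contains [9, Theorem 2]. There $\epsilon$ is nonincreasing and $t^q\epsilon$ is integrable, so

$$(t/2)^{q+1}\epsilon(t)\le\int_{t/2}^ts^q\epsilon(s)\,ds\to0.$$

Since $2q\le q+1$, we get $t^{2q}\epsilon(t)\to0$. The conditions $\gamma>0$ and $\lambda_0\gamma^2>1$ are assumed there, except in the alternative $q=1$, $\alpha>3$, $8(\alpha-3)\lambda_0>1$. In that case they follow from $(\alpha-1)^2-8(\alpha-3)=(\alpha-5)^2\ge0$.

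The remaining hypotheses of that theorem are not needed. In particular, weak convergence for $\beta>0$ does not require $q>\frac12$.

## 3 Strong convergence to the zero of minimum norm

The same inequality handles Tikhonov parameters that decay slowly.

**Theorem 5.** *Suppose that the general assumption holds and that $\int_{t_0}^{+\infty}t^q\epsilon(t)\,dt=+\infty$. Let $x$ be a trajectory of (1).*

*(i) (strong convergence and fast rates) $x(t)$ converges strongly to $x^*$, and (2) holds.*

*(ii) (integral estimates) Suppose also that $\int_{t_0}^{+\infty}t^{3q}\epsilon^2(t)\,dt<+\infty$ and that, for large $t$, the function $\epsilon$ is positive, of class $C^1$, and satisfies*

$$0\le-\dot\epsilon(t)\le Kt^q\epsilon^2(t) \tag{12}$$

*with a constant $K$. Then (3) holds.*

*Proof.* **Strong convergence and rates.** The function $y$ is bounded. Each of its weak cluster points $\bar y$ lies in $S$, and so satisfies $\langle x^*,x^*-\bar y\rangle\le0$. Since $\delta\to0$, it follows that $\limsup_{t\to+\infty}h_{x^*}(t)\le0$.

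Given $\eta>0$, choose $T\ge t_1$ with $h_{x^*}\le2\eta$ on $[T,+\infty)$. There (9) gives $\dot{\mathcal E}_{x^*}+2\Gamma\epsilon(\mathcal E_{x^*}-\eta)\le0$, whence

$$\mathcal E_{x^*}(t)\le\eta+\mathcal E_{x^*}(T)\exp\Big(-2\int_T^t\Gamma(s)\epsilon(s)\,ds\Big).$$

The integral tends to $+\infty$ and $\eta$ is arbitrary, so $\mathcal E_{x^*}\to0$. Thus $v\to0$ and, by (10), both $x$ and $y$ converge strongly to $x^*$. In particular $R\to0$, and (11) yields (2).

**Integral estimates.** Enlarge $t_1$ so that the hypotheses of (ii) hold on $[t_1,+\infty)$. We apply (6) with the anchor

$$z=z(t):=J_{\epsilon(t)^{-1}A}(0),\qquad\text{for which}\qquad -\epsilon z=A_{1/\epsilon}(0)\in Az.$$

Monotonicity gives $\langle z,z-x^*\rangle\le0$, so $\|z\|\le\|x^*\|$. By Lemma A.1 with $\xi=0$ and $\mu=1/\epsilon$, the function $z$ is locally Lipschitz and

$$\epsilon\|\dot z\|^2\le-\dot\epsilon\langle z,\dot z\rangle\quad\text{almost everywhere}.$$

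Since $-\dot\epsilon\ge0$, this forces $\langle z,\dot z\rangle>0$ wherever $\dot z\ne0$. Then (12) gives $\|\dot z\|^2\le Kt^q\epsilon\langle z,\dot z\rangle$, and therefore

$$\int_{t_1}^{+\infty}\frac{\|\dot z\|^2}{t^q\epsilon}\,dt\le\frac K2\|x^*\|^2. \tag{13}$$

Put $\mathcal F(t):=\mathcal E_{z(t)}(t)$. The motion of the anchor contributes to $\dot{\mathcal F}$ the term

$$-\langle x+v-z,\dot z\rangle\le2\Gamma\epsilon\mathcal F+\frac{\|\dot z\|^2}{4\Gamma\epsilon}.$$

On the right-hand side of (6) we have $kr+\delta z=k\lambda(w+\epsilon z)+\beta\Gamma\dot\Gamma\epsilon z$, and $\langle z-y,w+\epsilon z\rangle\le0$ by monotonicity. Dividing (6) by $\Gamma$, we find that almost everywhere

$$\dot{\mathcal F}+\frac{cR}\Gamma\le\beta\dot\Gamma\epsilon\langle z-y,z\rangle+C\|x^*\|^2\frac{\delta^2}\Gamma+\frac{\|\dot z\|^2}{4\Gamma\epsilon}.$$

The first term on the right is integrable, because $y,z$ are bounded and $0\le\dot\Gamma\epsilon\le\dot\Gamma/\Gamma^2=-\frac d{dt}(1/\Gamma)$. The second is integrable by hypothesis, since $\delta^2/\Gamma=\Gamma^3\epsilon^2$. The third is integrable by (13). As $\mathcal F\ge0$, the function $R/\Gamma$ is integrable, and (11) yields (3). ∎

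**Remark 6.** Theorem 5 contains [9, Theorem 7]. That theorem assumes $q<1$, $\lambda_0\alpha^2>1$, that $\epsilon$ is nonincreasing and $C^1$ with $t^{3q}\epsilon^2$ integrable, and five conditions $(C_0)$–$(C_4)$. Three of them suffice.

- $(C_0)$ is the condition $t^{2q}\epsilon(t)\to0$.
- $(C_1)$ gives $t^q\epsilon(t)\ge c_1t^{-\sigma}\ge c_1/t$ for large $t$, with some $c_1>0$ and $\sigma<1$. Thus $\epsilon$ is positive and $t^q\epsilon$ is not integrable.
- $(C_4)$ says that $|\dot\epsilon|\le\sqrt{c_4}\,\epsilon/t$ for large $t$. With the previous bound, this gives (12) with $K=\sqrt{c_4}/c_1$.

Theorem 5(i) also admits $q=1$, for example with $\epsilon(t)=1/(t^2\ln t)$ and $t_0>1$.

*Proof of Theorem 1.* Since $p>2q$, the general assumption holds. The function $t^q\epsilon=at^{q-p}$ is integrable exactly when $p>q+1$. In that case Theorem 3 gives all the assertions.

If $p\le q+1$, Theorem 5(i) gives strong convergence and (2). Condition (12) holds because $-\dot\epsilon/(t^q\epsilon^2)=(p/a)t^{p-q-1}$ is positive and bounded. Finally, $t^{3q}\epsilon^2$ is integrable when $p>\frac{3q+1}2$, and then Theorem 5(ii) gives (3). ∎

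**Remark 7.** Theorem 1 fails at $p=2q$. Let $\beta=0$ and let $A$ be the normal cone operator of a singleton $\{e\}$ with $e\ne0$. Then $S=\{e\}$ and $A_\mu(\xi)=(\xi-e)/\mu$. The constant function $x=e/(1+a\lambda_0)\notin S$ is a trajectory of (1).

## 4 The case of nonsmooth convex minimization

Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer, and take $A=\partial f$. Then $S=\operatorname{argmin}f$, $J_{\mu A}=\operatorname{prox}_{\mu f}$ and $A_\mu=\nabla f_\mu$, where $f_\mu$ is the Moreau envelope. As in [9, Section 4], rates for the values follow from the rate for the Yosida term. Together with Theorems 3 and 5, the next statement recovers [9, Theorems 10 and 11].

**Corollary 8.** *Under the general assumption, every trajectory of (1) with $A=\partial f$ satisfies $\|x(t)-\operatorname{prox}_{\lambda(t)f}(x(t))\|\to0$ and*

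$$0\le f\big(\operatorname{prox}_{\lambda(t)f}(x(t))\big)-\min f\le f_{\lambda(t)}(x(t))-\min f=o(t^{-2q}).$$

*Proof.* One of Theorems 3 and 5 applies, so $\|w\|=o(t^{-2q})$ and $r=\lambda w\to0$. Since $w\in\partial f(y)$ and $y$ is bounded,

$$f_\lambda(x)-\min f=f(y)-f(x^*)+\frac{\|r\|^2}{2\lambda}\le\langle w,y-x^*\rangle+\frac{\|r\|^2}{2\lambda}=o(t^{-2q}).\qquad∎$$

## A Appendix

We prove the two elementary lemmas used above. The first is a variant of the standard resolvent estimates found in [5, 7].

**Lemma A.1.** *Let $\xi$ and $\mu$ be $C^1$ functions on an interval, with values in $\mathcal H$ and $(0,+\infty)$ respectively. Then $y:=J_{\mu A}(\xi)$ and $w:=A_\mu(\xi)$ are locally Lipschitz. Wherever $w$ is differentiable, and hence almost everywhere,*

$$\langle\dot y,\dot w\rangle\ge0\qquad\text{and}\qquad\mu\|\dot w\|\le\|\dot\xi\|+|\dot\mu|\,\|w\|.$$

*Proof.* Let $\Delta$ denote the increment from time $t$ to time $s$. From $w\in Ay$ and $\xi=y+\mu w$ we get

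$$\langle\Delta y,\Delta w\rangle\ge0,\qquad\Delta y+\mu(s)\Delta w=\Delta\xi-(\Delta\mu)w(t).$$

Taking the scalar product of the equality with $\Delta w$ gives

$$\mu(s)\|\Delta w\|\le\|\Delta\xi\|+|\Delta\mu|\,\|w(t)\|.$$

With $t$ fixed, this shows that $w$ is locally bounded. The same inequality then shows that $w$, and with it $y=\xi-\mu w$, is locally Lipschitz. To conclude, divide the two inequalities by $|s-t|^2$ and $|s-t|$ respectively, and let $s\to t$. ∎

The function in the second lemma is the one used in [2].

**Lemma A.2.** *If $0<q\le1$ and $\gamma>0$, then*

$$\Gamma(t):=\int_0^{+\infty}\exp\Big(-\int_0^s\frac{\alpha\,d\tau}{(t+\tau)^q}\Big)ds$$

*is finite, positive and $C^1$ on $[t_0,+\infty)$, and satisfies (4).*

*Proof.* Let $P(t):=\exp\big(-\int_{t_0}^t\alpha\tau^{-q}d\tau\big)$. If $q<1$, then $P$ decays faster than any power of $t$. If $q=1$, then $P(t)=(t_0/t)^\alpha$ with $\alpha>1$. In both cases $P$ is integrable and $t^qP(t)\to0$.

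We have $\Gamma(t)=P(t)^{-1}\int_t^{+\infty}P$, which gives finiteness, regularity and the differential equation in (4). The integrand defining $\Gamma$ is nondecreasing in $t$, so $\dot\Gamma\ge0$. Finally, by l'Hôpital's rule,

$$\lim_{t\to+\infty}\frac{\Gamma(t)}{t^q}=\lim_{t\to+\infty}\frac{\int_t^{+\infty}P}{t^qP(t)}=\lim_{t\to+\infty}\frac1{\alpha-qt^{q-1}}=\frac1\gamma.\qquad∎$$
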